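\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[skip=0.5\baselineskip]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\dto}{\overset{d}{\to}}
\DeclareMathOperator{\logit}{logit}

\title{Replication of Instrumental Variable Estimates Across Studies:\\
A Corrected Limit Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Instrumental variable estimates from two cohorts can be compared by
weighting one cohort toward the other. Zawadzki and Gillen (2024) proposed a
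cross-fitted estimator for this purpose. Their main theorem states that, with
weights that are merely consistent, it is asymptotically normal about the target
study's local average treatment effect (LATE), with the same variance as if the
weights were known. We show that this statement is false, so it cannot be proved
as printed. In a model with one binary covariate, no estimator at all has the
stated limit. We then prove that the same estimator, under the same rate
conditions, has the known-weights limit when it is centered at the LATE defined
by the fitted weights. The proof uses one algebraic identity, the Chebyshev and
Cauchy--Schwarz inequalities, and the central limit theorem. It follows that the
original conclusion holds for all admissible nuisance estimators exactly when the
conditional LATE is constant.
\end{abstract}

\section{Introduction}

A causal finding gains credibility when a second study reproduces it. Yet two
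valid studies can disagree simply because their subjects differ in
characteristics that modify the effect. In an instrumental variable (IV)
analysis, where the estimand is the local average treatment effect
(LATE),\citep{imbens,frolich} a natural remedy is to weight one study toward the
covariate distribution of the other. The weights must usually be estimated, and
one needs to know what this does to inference.

Zawadzki and Gillen (2024), henceforth ZG, study this question for a cross-fitted
estimator of the survey weighted LATE (SWLATE).\citep{zg} Their Theorem 3.1
asserts that estimating the weights has no first-order effect, however slowly
they converge. There are two obstacles. First, their lemma on the remainder $T_2$
reaches the bound $o_P(n^{-1/2})+o_P(1)$ where $o_P(n^{-1/2})$ is required.
Second, their assumptions allow compliance rates to differ between the studies,
in which case the SWLATE need not equal the target LATE. We show that each
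obstacle yields a counterexample.

In this work we correct the statement and shorten the proof by the same device:
we center each fold's estimate at the LATE defined by that fold's fitted weights.
The troublesome remainder then cancels exactly. The normalization of the weights,
which ZG analyze separately, drops out of the ratio before any limit is taken.
The resulting two-step argument replaces their three lemmas and the two lemmas
they import, and three of their seven conditions are not needed.

The ingredients have precedents. Averaging estimands that are defined by the
training folds is the data-adaptive target parameter of Hubbard et al.\
(2016).\citep{hubbard} The closest result we know is that of Coussens and Spiess
(2021), who obtain normality of a cross-fitted, compliance-weighted IV estimator
about an empirically weighted estimand when the instrument is independent of the
covariates.\citep{coussens} Here the instrument may depend on covariates through
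an unknown propensity score. We handle this with the product remainder and the
conditional Chebyshev argument of double machine
learning,\citep{dml,kbg,kennedy} and we write both out in full. That unknown
weights alter the influence function is known for weighted average treatment
effects (ATEs); see, for example, Wang et al.\ (2025).\citep{wang} Other
approaches to transporting complier effects, with their own identifying
conditions, are given by Rudolph and van der Laan (2017) and Chen and Huang
(2025).\citep{rudolph,chen}

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} states the
original claim, the corrected theorem, and the circumstances in which the
original claim survives. Section~\ref{sec:bounds} treats bounds on the ATE, and
Section~\ref{sec:counter} presents the counterexamples. Proofs are in the
Appendix.

\section{Notation and Set-Up}\label{sec:setup}

Studies A and B supply independent i.i.d.\ samples of $(X,Z,D,Y)$, with sizes
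$N_A$ and $N=N_B$ and laws $P_A$ and $P=P_B$. The instrument $Z$ and treatment
$D=D(Z)$ are binary, and $Y=Y(D,Z)$. We write $Pf$ for the integral of $f$ and
$\|f\|$ for its $L_2(P)$ norm, always holding fitted functions fixed. In study B,
let
\[
e(X)=P(Z=1\mid X),\qquad \mu_z(X)=E[Y\mid X,Z=z],\qquad m_z(X)=E[D\mid X,Z=z].
\]
Let $\eta(X)$ be the probability of membership in study B given $X$, and let
$w=(1-\eta)/\eta$. The population assumptions of ZG are as follows, with 1--5
imposed in each study.
\begin{description}
\item[Assumption 1 (Instrument Positivity):] both values of $Z$ have positive
probability given $X$.
\item[Assumption 2 (Independence):] given $X$, $Z$ is independent of the
potential outcomes and treatments.
\item[Assumption 3 (Exclusion):] $Y(d,z)=Y(d)$.
\item[Assumptions 4--5 (Relevance and Monotonicity):] $D(1)\ge D(0)$, and the
compliance score $\delta_S(X)=P_S\{D(1)>D(0)\mid X\}$ is positive, for
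$S\in\{A,B\}$.
\item[Assumption 6 (Sampling Positivity):] $0<\eta(X)<1$.
\item[Assumption 7 (Common Conditional LATE):]
$\tau(X)=E[Y(1)-Y(0)\mid X,D(1)>D(0)]$ is the same function in both studies.
\end{description}
By Bayes' rule, $w=\kappa r$, where $r$ is the density of the covariate law in A
with respect to that in B and $\kappa>0$ is a constant. Assumptions 1--5 give
$m_1-m_0=\delta_B$ and
$\mu_1-\mu_0=E[\{D(1)-D(0)\}\{Y(1)-Y(0)\}\mid X]=\delta_B\tau$. Hence the LATE of
study B under a weight function $v$, and the LATE of study A, are
\begin{equation}\label{eq:estimands}
\beta(v)=\frac{P[v(\mu_1-\mu_0)]}{P[v(m_1-m_0)]}
=\frac{P[v\delta_B\tau]}{P[v\delta_B]},
\qquad
\beta^A=\frac{P[w\delta_A\tau]}{P[w\delta_A]}.
\end{equation}
The SWLATE is $\beta(w)$, and its denominator $J=P[w(m_1-m_0)]$ is positive. Put
$h=\mu_1-\mu_0-\beta(w)(m_1-m_0)$. Since $P[wh]=0$, changing the weights changes
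the estimand by
\begin{equation}\label{eq:drift}
\beta(v)-\beta(w)=\frac{P[(v-w)h]}{P[v(m_1-m_0)]}.
\end{equation}

\section{Nonparametric Inference for the SWLATE with Estimated Sampling Weights}
\label{sec:main}

For $V\in\{Y,D\}$, let $q_z(X)=E[V\mid X,Z=z]$, so that $q_z$ is $\mu_z$ or
$m_z$. Define
\[
F_V=w\,\{a\,(V-q_Z)+q_1-q_0\},\qquad
a=\frac{Z}{e}-\frac{1-Z}{1-e},\qquad
\Gamma_b=\frac{F_Y-bF_D}{J}\quad(b\in\mathbb R).
\]
A hat on $w$, $a$ or $F_V$ means that estimates of $\eta$, $e$ and $q_z$ have
been substituted.

\begin{definition}[The Cross-fitted Estimator of ZG]\label{def:est}
Fix $K\ge2$ and divide sample B at random into $K$ folds of size $n=N/K$. For
fold $k$, fit $e,\mu_z,m_z$ on the other folds, and fit $\eta$ on the other folds
together with sample A. Call the resulting weights $\hat w_k$. With $\Pn$
denoting the average over fold $k$, set
\[
\hat\beta_k=\frac{\Pn\hat F_Y}{\Pn\hat F_D},\qquad
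\hat\beta=\frac1K\sum_{k=1}^K\hat\beta_k .
\]
\end{definition}

ZG divide both the numerator and the denominator by $\Pn\hat w_k$, which gives
the same ratio. A ratio with zero denominator may be defined arbitrarily, since
this will occur with probability tending to zero. The conclusion of their
Theorem 3.1 is
\begin{equation}\label{eq:claim}
\sqrt N(\hat\beta-\beta^A)\dto\mathcal N\big(0,P\Gamma_{\beta^A}^2\big).
\end{equation}
Our main result is the following correction, in which $\PN$ averages over all of
sample B.

\begin{theorem}[Inference for the SWLATE at the Fitted Weights]\label{thm:main}
Suppose that Assumptions 1--6 hold and that, for each fold:
\begin{enumerate}
\item[(C1)] $\|\hat\eta-\eta\|$, $\|\hat e-e\|$, $\|\hat\mu_z-\mu_z\|$ and
$\|\hat m_z-m_z\|$ are $o_P(1)$ for $z\in\{0,1\}$;
\item[(C2)] $\|\hat e-e\|\max_z(\|\hat\mu_z-\mu_z\|,\|\hat m_z-m_z\|)
=o_P(N^{-1/2})$;
\item[(C3)] $Y$ is bounded, and $e,\hat e\in[\epsilon,1-\epsilon]$ and
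$\eta,\hat\eta\in[\epsilon,1]$ for a constant $\epsilon>0$.
\end{enumerate}
Let $\bar\beta=K^{-1}\sum_k\beta(\hat w_k)$ and $\Gamma=\Gamma_{\beta(w)}$. Then
$\bar\beta-\beta(w)=O_P(\max_k\|\hat w_k-w\|)=o_P(1)$ and
\begin{equation}\label{eq:main}
\hat\beta-\bar\beta=\PN\Gamma+o_P(N^{-1/2}),\qquad
\sqrt N(\hat\beta-\bar\beta)\dto\mathcal N(0,P\Gamma^2).
\end{equation}
\end{theorem}

Conditions (C1)--(C3) are conditions 2, 3, 4 and 6 of ZG, with three points of
interpretation. Their ``Assumption 10'' does not appear in their paper, and we
take it to mean their Assumption 8, consistency of $\hat\eta$. We read
consistency in $L_2$, as their proof requires; for bounded fits this is
equivalent to convergence in probability at an independent draw of $X$. Finally,
we apply their lower bound on the instrument probability to both arms, since
otherwise $P\Gamma^2$ can be infinite. We do not impose their conditions 1, 5 and
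7, namely $N_A/N\to c>0$, boundedness of the regressions (which follows from
(C3)), and boundedness of $\hat w/\Pn\hat w$.

On each fold let $\hat\Gamma=(\hat F_Y-\hat\beta\hat F_D)/\Pn\hat F_D$. The
Appendix also shows that $\PN\hat\Gamma^2\to P\Gamma^2$ in probability. Thus, if
$P\Gamma^2>0$, the Wald interval with standard error $(\PN\hat\Gamma^2/N)^{1/2}$
has its nominal asymptotic coverage for $\bar\beta$. The next result says when
$\bar\beta$ can be replaced by $\beta^A$.

\begin{corollary}[Scope of the Original Conclusion]\label{cor:scope}
Add Assumption 7 to the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] The expansion
$\hat\beta-\beta^A=(\PN-P)\Gamma_{\beta^A}+o_P(N^{-1/2})$, which implies
Eq.~\ref{eq:claim}, holds if and only if $\bar\beta-\beta^A=o_P(N^{-1/2})$.
\item[(b)] Eq.~\ref{eq:claim} holds if $\delta_A$ is proportional to $\delta_B$
and $\max_k\|\hat w_k-w\|=o_P(N^{-1/2})$. The latter condition includes known
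weights.
\item[(c)] For given $P_A$ and $P_B$, Eq.~\ref{eq:claim} holds for all nuisance
estimators satisfying (C1)--(C3) if and only if $\tau(X)$ is almost surely
constant.
\end{enumerate}
\end{corollary}

\section{Weighted ATE Bounds with Estimated Sampling Weights}\label{sec:bounds}

For $Y\in[0,1]$, ZG also estimate weighted versions of the ATE bounds of Kennedy
et al.\ (2020).\citep{kbg} Each bound is a weighted mean of $q_1-q_0$, where now
$q_z=E[W\mid X,Z=z]$ and
\[
W=ZYD+(1-Z)\{Y(1-D)+D\}\quad\text{or}\quad W=Z(YD+1-D)+(1-Z)Y(1-D)
\]
for the lower or upper bound, respectively. No further argument is needed,
because the proof of Theorem~\ref{thm:main} uses the IV assumptions only to
ensure $J>0$. Replace $(Y,D)$ by $(W,Z)$ and take $\hat m_z=m_z=z$. Then
$\hat F_Z=\hat w$ and $J=Pw>0$, and Definition~\ref{def:est} gives their
estimator of the bound. Under (C1)--(C3) for these regressions,
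Eq.~\ref{eq:main} holds with
\[
\beta(v)=\frac{P[v(q_1-q_0)]}{Pv},\qquad
\Gamma=\frac{w}{Pw}\{a(W-q_Z)+q_1-q_0-\beta(w)\}.
\]
Here the constant $\beta(w)$ is multiplied by the weight, whereas in Eq.~(9) of
ZG the constant is subtracted after weighting.

\section{Counterexamples}\label{sec:counter}

We use one data-generating mechanism, indexed by $p\in(1/2,3/4)$. Let $X$ be
Bernoulli$(p)$ in study A and Bernoulli$(1/2)$ in study B. In both studies let
$Z$ be Bernoulli$(1/2)$ and $U$ be uniform on $(-1/4,1/4)$, with $X,Z,U$
independent, and put
\[
D(z)=z,\qquad Y(d)=dX+U.
\]
Assumptions 1--7 hold, with $\tau(x)=x$, $r(1)=2p$, $r(0)=2(1-p)$ and
$\beta^A=\beta(w)=p$. Write $s=p(1-p)$, so that $3/16<s<1/4$. Since
$r(X)(X-p)=4s(X-\frac12)$, $Pr^2=2(1-2s)$ and $E[U^2]=1/48$, we have
\begin{equation}\label{eq:example}
\Gamma=2r(X)(2Z-1)U+4s\big(X-\tfrac12\big),\qquad
P\Gamma^2=\frac{1-2s}{6}+4s^2\le\frac13 .
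\end{equation}

Take $\hat e,\hat\mu_z,\hat m_z$ to be the true functions. Let $\hat p$ and
$\hat\pi_k$ be the frequencies of $X=1$ in sample A and in sample B outside fold
$k$, each truncated to $[1/5,4/5]$, and set
\begin{equation}\label{eq:logistic}
\hat w_k(1)=\kappa\,\frac{\hat p}{\hat\pi_k},\qquad
\hat w_k(0)=\kappa\,\frac{1-\hat p}{1-\hat\pi_k}.
\end{equation}
With probability tending to one the truncation is inactive. These are then the
weights from a logistic regression of study membership on $X$, up to a constant
factor that does not affect $\hat\beta$. They are consistent and lie in
$[\kappa/4,4\kappa]$. Hence (C1)--(C3) and all seven conditions of ZG hold when
$N_A/N\to c\in(0,\infty)$.

\begin{proposition}[Failure of the Original Conclusion]\label{prop:counter}
In this model:
\begin{enumerate}
\item[(a)] With the weights in Eq.~\ref{eq:logistic},
$\sqrt N(\hat\beta-\beta^A)\dto\mathcal N\big(0,(1-2s)/6+s/c\big)$. This variance
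exceeds $P\Gamma^2$ whenever $c\le1$.
\item[(b)] If $N=2N_A$, no estimator computed from the two samples satisfies
Eq.~\ref{eq:claim} for every $p\in(1/2,3/4)$.
\item[(c)] Suppose instead that each subject of study A with $X=1$ is
independently a never-taker with probability $1/2$. Then all the hypotheses still
hold, but $\hat\beta$ is inconsistent for $\beta^A$, even with known weights.
\end{enumerate}
\end{proposition}

For example, at $p=2/3$ the claimed variance is $47/162$. The variance in (a) is
$51/162$ when $c=1$ and $159/162$ when $c=1/4$. The limiting coverage of
$\beta^A$ by the nominal 95\% interval is therefore about 94\% and 71\%,
respectively.

\section{Discussion}

The standard error of ZG measures the variation of their estimator about the LATE
of the population described by the fitted weights. Theorem~\ref{thm:main}
justifies that use without any convergence rate for the weights. The standard
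error does not account for the distance from that LATE to the LATE of study A,
which has two sources. One is a difference in compliance between the studies,
visible in Eq.~\ref{eq:estimands}. The other is error in the weights, which by
Eq.~\ref{eq:drift} enters at first order when the conditional LATE varies with
$X$. Proposition~\ref{prop:counter}(b) shows that a better learner cannot restore
the original claim in general, since the covariate distribution of study A is
known only through a sample. Inference on $\beta^A$ itself should include that
sampling variation, as methods built on the influence function of the transported
effect do.\citep{rudolph}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Fix a fold $k$ and write $\hat w=\hat w_k$. By (C3), the quantities
$V,q_z,w,\hat w,a,\hat a$ are bounded by a constant, and
$|\hat w-w|\le\epsilon^{-2}|\hat\eta-\eta|$ and
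$|\hat a-a|\le\epsilon^{-2}|\hat e-e|$.

\emph{Step 1: the numerator and denominator.} Let $V\in\{Y,D\}$ and
$d_z=\hat q_z-q_z$. Subtraction gives
\begin{equation}\label{eq:identity}
\hat F_V-F_V=(\hat w-w)\{a(V-q_Z)+q_1-q_0\}
+\hat w\{(\hat a-a)(V-q_Z)+d_1-d_0-\hat a\,d_Z\}.
\end{equation}
Each term is a bounded factor times an estimation error, so
$\|\hat F_V-F_V\|=o_P(1)$ by (C1). The fold is an i.i.d.\ sample independent of
the fitted functions. Chebyshev's inequality conditional on those functions,
followed by bounded convergence, gives for every $t>0$
\[
\Pr\big\{\sqrt n\,|(\Pn-P)(\hat F_V-F_V)|>t\big\}
\le E\min\{1,\,t^{-2}\|\hat F_V-F_V\|^2\}\to0 .
\]
Next, because $E[V-q_Z\mid X,Z]=0$ and $E[Z\mid X]=e$,
\[
P\hat F_V-P[\hat w(q_1-q_0)]
=P[\hat w(d_1-d_0-\hat a\,d_Z)]
=P\Big[\hat w(\hat e-e)\Big(\frac{d_1}{\hat e}+\frac{d_0}{1-\hat e}\Big)\Big],
\]
which is $o_P(n^{-1/2})$ by Cauchy--Schwarz and (C2). Together the last two
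displays give
\begin{equation}\label{eq:step1}
\Pn\hat F_V=P[\hat w(q_1-q_0)]+(\Pn-P)F_V+o_P(n^{-1/2}),
\end{equation}
where $(\Pn-P)F_V=O_P(n^{-1/2})$ since $F_V$ is bounded.

\emph{Step 2: the ratio.} We have $P[\hat w(m_1-m_0)]=J+o_P(1)$ with $J>0$.
Hence $\Pn\hat F_D=J+o_P(1)$ by Eq.~\ref{eq:step1}, and $b=\beta(\hat w)$
satisfies $b-\beta(w)=O_P(\|\hat w-w\|)=o_P(1)$ by Eq.~\ref{eq:drift}. By the
definition of $b$, the leading terms of Eq.~\ref{eq:step1} cancel in
$\Pn\hat F_Y-b\,\Pn\hat F_D$. Therefore
\[
\hat\beta_k-b
=\frac{(\Pn-P)F_Y-b\,(\Pn-P)F_D+o_P(n^{-1/2})}{J+o_P(1)}
=(\Pn-P)\Gamma+o_P(n^{-1/2}).
\]
Finally, $\Gamma$ is bounded and $P\Gamma=P[wh]/J=0$. Averaging over the $K$
folds and applying the central limit theorem proves Eq.~\ref{eq:main}.
\end{proof}

\subsection{Consistency of the Variance Estimator}

Given the fitted functions, $\Pn(\hat F_V-F_V)^2$ has mean
$\|\hat F_V-F_V\|^2=o_P(1)$, so it is $o_P(1)$ by the conditional Markov
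inequality. Since $\hat\beta\to\beta(w)$ and $\Pn\hat F_D\to J$ in probability,
it follows that $\Pn(\hat\Gamma-\Gamma)^2=o_P(1)$ on each fold. The triangle
inequality in $L_2(\PN)$ and the law of large numbers give
$\PN\hat\Gamma^2=P\Gamma^2+o_P(1)$.

\subsection{Proof of Corollary \ref{cor:scope}}

\begin{proof}
(a) Both $\hat\beta$ and $\bar\beta$ converge in probability to $\beta(w)$, so
either statement forces $\beta(w)=\beta^A$. Then $\Gamma_{\beta^A}=\Gamma$ has
mean zero, and the two statements are equivalent by Eq.~\ref{eq:main}.

(b) Proportionality gives $\beta(w)=\beta^A$ by Eq.~\ref{eq:estimands}, and
Theorem~\ref{thm:main} gives $\bar\beta-\beta(w)=o_P(N^{-1/2})$. Apply (a).

(c) If $\tau$ is constant, then $\bar\beta=\beta^A$ with probability tending to
one by Eq.~\ref{eq:estimands}, and (a) applies. Conversely, suppose that
Eq.~\ref{eq:claim} holds for all admissible estimators. Use the true
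$e,\mu_z,m_z$, and on every fold take
\[
\hat w=w\,(1-N^{-1/4}\mathbf 1\{h<0\}),\qquad \hat\eta=1/(1+\hat w)\in[\eta,1].
\]
These choices satisfy (C1)--(C3). Eqs.~\ref{eq:claim} and \ref{eq:main} then
imply $\beta(w)=\beta^A$ and $\bar\beta-\beta(w)=O_P(N^{-1/2})$. But by
Eq.~\ref{eq:drift},
\[
\bar\beta-\beta(w)=N^{-1/4}\,\frac{P[w\max(-h,0)]}{J+o(1)} .
\]
As $w>0$, this forces $h\ge0$ almost surely, and $P[wh]=0$ then gives $h=0$.
Since $h=\delta_B\{\tau-\beta(w)\}$ and $\delta_B>0$, the function $\tau$ is
almost surely constant.
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}

\begin{proof}
(a) In this model $\beta(v)=v(1)/\{v(0)+v(1)\}$, so
$\logit\beta(\hat w_k)=\logit\hat p-\logit\hat\pi_k$. The delta method gives
\[
\beta(\hat w_k)-p=(\hat p-p)-4s\big(\hat\pi_k-\tfrac12\big)+o_P(N^{-1/2}).
\]
When the truncation is inactive, the $\hat\pi_k$ average to $\PN X$. Averaging
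over $k$ and using Eqs.~\ref{eq:main} and \ref{eq:example}, we obtain
\[
\hat\beta-p=\PN\{2r(X)(2Z-1)U\}+(\hat p-p)+o_P(N^{-1/2}).
\]
The two leading terms come from independent samples. After scaling by $\sqrt N$
they have centered normal limits with variances $(1-2s)/6$ and $s/c$. If $c\le1$,
then $s/c\ge s>4s^2$.

(b) We use Le Cam's theorem on superefficiency, in the form proved by Bahadur
(1964).\citep{bahadur} Let $T_\ell$ be a function of $\ell$ i.i.d.\ observations
from a regular one-parameter family with Fisher information $I(p)$. If
$\sqrt\ell(T_\ell-p)\dto\mathcal N(0,\sigma^2(p))$ for every $p$, then
$\sigma^2(p)\ge1/I(p)$ for Lebesgue-almost every $p$. We need only the case of a
binomial likelihood, which is regular.

Take $N=2K\ell$ and group the data into $\ell$ i.i.d.\ blocks. Each block
contains $K$ subjects from A, $2K$ subjects from B, and an independent uniform
variable to supply any randomization. Only the covariate law in A depends on $p$,
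so the likelihood of a block is that of $K$ Bernoulli$(p)$ trials, and
$I(p)=K/s$. An estimator satisfying Eq.~\ref{eq:claim} for every $p$ would have
$\sigma^2(p)=P\Gamma^2/(2K)$. Thus $P\Gamma^2\ge2s>3/8$ for almost every $p$,
contradicting Eq.~\ref{eq:example}.

(c) The change leaves $P_B$, $w$ and $\tau$ as they were, and gives
$\delta_A(0)=1$ and $\delta_A(1)=1/2$. All the hypotheses continue to hold, and
Theorem~\ref{thm:main} gives $\hat\beta\to\beta(w)=p$ in probability. However,
Eq.~\ref{eq:estimands} gives $\beta^A=p/(2-p)\ne p$.
\end{proof}

\end{document}
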